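\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}
\newcommand{\Proc}{\textbf{\textup{Proc}}^{k,r}_{d_1,d_2}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}

\title{Tomography of quantum processes with memory:\\ optimal bounds in the number of time steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
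\maketitle

\begin{abstract}
A quantum process with memory takes a $d_1$-dimensional input and returns a $d_2$-dimensional output at each of $k$ time steps. The steps are isometries linked by a hidden system of dimension $r$. For $k=1$ this is a channel of Kraus rank at most $r$, whose tomography was settled by Chen and Oufkir~\cite{CO26}. For many steps, with the error $\eps$ measured in the worst case over all adaptive interventions, the published general guarantees are exponential in $k$.

We determine the dependence on $k$ and $\eps$ up to logarithmic factors whenever $d_2>d_1\geq2$:
\begin{itemize}
\item $\widetilde O(k^2r^4d_1^2d_2/\eps^2)$ runs suffice, with no observability or mixing assumption. Any finite class $X$ of such processes can be learned with $O(kr^2d_1\log|X|/\eps^2)$ runs.
\item For fixed dimensions and $r\geq2$, $\widetilde\Omega(k^2/\eps^2)$ runs are necessary, even if different runs are interleaved and entangled. For $d_2\geq2d_1$ the bound is $\widetilde\Omega(k^2rd_1/\eps^2)$.
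\end{itemize}
Thus two features of channel tomography fail in the presence of memory. First, the cost exceeds the number of parameters divided by $\eps^2$: for a qubit input and a qutrit output, one hidden qubit raises it from $\Theta(k/\eps^2)$ to $\widetilde\Theta(k^2/\eps^2)$. Second, parallel queries become exponentially weaker than adaptive ones.
\end{abstract}

\section{Introduction}
A quantum device that is used several times may remember how it was used before. Such a device is a \emph{quantum process with memory}, also called a quantum comb or a process tensor~\cite{CDP09,PRF+18}. We describe it by $k$ isometries
\[
V_t:M\otimes A\to M\otimes B,\qquad t=1,\ldots,k,
\]
where $A=\mathbb C^{d_1}$ is the input, $B=\mathbb C^{d_2}$ is the output, and $M=\mathbb C^r$ is a memory that the experimenter never touches. One query, or \emph{run}, is one execution of the $k$ steps. Tomography asks for a description that predicts every experiment to within error $\eps$, including experiments that compute later inputs from earlier outputs. This error is the \emph{strategy norm} distance~\cite{CDP09,Gut12}, the multi-step version of the diamond norm distance.

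The case $k=1$ is now understood. Chen and Oufkir~\cite{CO26}, completing the work of \cite{HKOT23,MB26,CGO+26}, showed that diamond norm tomography takes $\Theta(rd_1d_2/\eps^2)$ queries as soon as the dilation has one unused output dimension. This answer has two simple features:
\begin{itemize}
\item It is the number of parameters of the dilation, divided by $\eps^2$.
\item It is attained by parallel queries.
\end{itemize}

A $k$-step process has $O(kr^2d_1d_2)$ parameters, so one might expect a cost linear in $k$. However, the experimenter now controls only part of the input of $V_t$. Some memory states may be reached by just one of exponentially many input sequences, and the strategy norm counts those states in full. Tomography of the Choi state misses them unless its precision is exponentially small.

\begin{question}
How does the query complexity of worst-case tomography grow with the number of time steps?
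\end{question}

\subsection{Our results}
The growth is quadratic. We write $\Proc$ for the set of processes above, and assume $2\leq d_1\leq d_2$ and $0<\eps<1$ throughout. Algorithms must succeed with probability at least $2/3$. An algorithm is \emph{run-by-run} if it performs its runs one after another and keeps only classical information between them.

\begin{theorem}[Upper bound, Theorems~\ref{thm:finite} and~\ref{thm:upper} restated]\label{thm:intro-upper}
Every finite class $X\subseteq\Proc$ can be learned to strategy norm error $\eps$ with
\[
O\!\left(\frac{kr^2d_1\log|X|}{\eps^2}\right)
\]
runs. The whole of $\Proc$ can be learned with $O\bigl(k^2r^4d_1^2d_2\log(krd_2/\eps)/\eps^2\bigr)$ runs. Both algorithms are run-by-run and hold a quantum register of dimension at most $2rd_1d_2$.
\end{theorem}

For every fixed $k,r,d_1$, the first bound gives a worst-case guarantee at a cost proportional to the description length of the process. It does not depend on the output dimension.

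\begin{theorem}[Lower bound, Theorem~\ref{thm:lower} restated]\label{thm:intro-lower}
Let $r\geq2$, $\eps\leq1/4$ and $Z=krd_1/\eps$. There is a universal constant $C$ such that tomography of $\Proc$ to strategy norm error $\eps$ requires
\begin{itemize}
\item $\Omega\bigl(k^2rd_1/(\eps^2\log Z\log^2r)\bigr)$ runs, if $d_2\geq2d_1$ and $k\geq C\log r\log Z$;
\item $\Omega\bigl(k^2/(d_1^2\eps^2\log Z)\bigr)$ runs, if $d_2>d_1$ and $k\geq Cd_1\log Z$.
\end{itemize}
This holds for algorithms with unlimited quantum memory that interleave the steps of different runs.
\end{theorem}

The hard class has $\log|X|=O(k\log Z)$. Hence the first bound of Theorem~\ref{thm:intro-upper} is optimal up to one factor of $r$ and logarithms. For fixed dimensions, the two theorems give the following.

\begin{corollary}[Optimal dependence on $k$ and $\eps$]\label{cor:main}
Fix $r\geq2$ and $d_2>d_1$. For $\eps\leq1/4$ and $k$ at least a large constant times $\log(1/\eps)$, strategy norm tomography has query complexity $k^2/\eps^2$, up to a factor $O(\log(k/\eps))$ in either direction.
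\end{corollary}

The extra factor of $k$ is not just an accumulation of $k$ small errors. As Table~\ref{tab:main} shows, it disappears if there is no memory, and it disappears if the error is measured on average. A single hidden qubit and a single spare output level are enough to produce it.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
& Choi trace norm & Strategy norm\\ \hline
No memory, $r=1$ & $\Theta(k/\eps^2)$ & $\Theta(k/\eps^2)$\\ \hline
Memory, $r\geq2$ & $\widetilde\Theta(k/\eps^2)$ & $\widetilde\Theta(k^2/\eps^2)$ \ (Corollary~\ref{cor:main})\\ \hline
\end{tabular}
\caption{Query complexity for fixed $r$, fixed $d_1<d_2<2d_1$, and small $\eps$. The three linear entries are proved in Appendix~\ref{app:linear}.}
\label{tab:main}
\end{table}

Our algorithm chooses each experiment from the outcomes of earlier ones. Adaptivity of this kind is necessary.

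\begin{theorem}[Adaptivity, Theorem~\ref{thm:rounds} restated]\label{thm:intro-rounds}
An algorithm that learns $\Proc$ to strategy norm error $\eps<1$ with $J$ rounds of parallel queries needs at least $d_1^{\lfloor(\min\{k,r\}-1)/J\rfloor}/(144J)$ runs.
\end{theorem}

For $r=k$, parallel algorithms therefore need exponentially many runs, while Theorem~\ref{thm:intro-upper} uses polynomially many.

\subsection{Overview of techniques}
\paragraph{Upper bound.}
Because the steps are isometries, the experimenter always holds a purification of the hidden memory. She can therefore put the memory and the next input into any joint state with the correct memory marginal. For a known process, maximizing a log-determinant over these choices gives one strategy that explores every reachable direction at every time.

For an unknown process, we keep Bayesian weights on the hypotheses and put all of them in superposition. This is one known process, but its memory is huge. After each step we cut that memory down to dimension $2r$, by lowering all eigenvalues of its state by a common amount. The experimenter can perform this cut on her purification, as a measurement that sometimes stops the run. For the true hypothesis, one of two things happens.
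\begin{itemize}
\item The run stops often. The stopped state has rank at most $r$, whereas its average over the hypotheses is spread over about $2r$ dimensions or more. So the run is informative.
\item The run rarely stops. Then the true process follows the cut process under \emph{every} strategy, up to a linear map on the final memory, which one last measurement tests.
\end{itemize}
The cut depends on the exploring strategy, and the exploring strategy depends on the cut. We obtain both from one fixed point. Each run then tests all $k$ steps at once, and the loss from one experiment to the worst case is only linear in $k$.

\paragraph{Lower bound.}
Chen and Oufkir~\cite{CO26} split the error of an isometry into parts inside and outside its image. Without memory this gives the linear bound of Table~\ref{tab:main}: errors inside the image add up coherently but can be learned at the Heisenberg rate, and errors outside it add up in quadrature. Memory allows a perturbation that adds up coherently and yet can only be observed at the classical rate.

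Our process repeatedly rotates a hidden qubit by an angle of about $\eps/k$. Between the rotations are \emph{traps}, which expel an excitation through a spare output level unless the input agrees with a secret key. A strategy that knows the keys builds up amplitude $\eps$. A learner who does not know them sees an excitation at a given place about once in $k^2/\eps^2$ runs, and needs excitations to find the keys. We attach a random phase to each trap, in the spirit of the Haar mask of~\cite{CO26}. Once purified, the phases record how far excitations have travelled, and a weighted norm shows that this distance stays small.

\subsection{Related work}
\paragraph{Channel tomography.}
Optimal bounds are known for unitaries~\cite{HKOT23} and for channels of bounded Kraus rank~\cite{MB26,CGO+26,CO26}. Parallel queries to a channel can simulate parallel queries to a random dilation~\cite{CGO+26}, and this extends to combs~\cite{YNU+25}. By Theorem~\ref{thm:intro-rounds}, no parallel method gives a polynomial bound for our problem.

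\paragraph{Processes with memory.}
Full process tensor tomography is exponential in $k$, and practical schemes reduce the cost by assuming a finite Markov order~\cite{PRF+18,WPH+22}. Li et al.~\cite{LHZ+24} use the same isometric model as we do and fit it numerically. Bai et al.~\cite{BWZ+22} recover the causal order of a process of low Kraus rank. Matrix product state tomography~\cite{CPF+10} is closely related to learning the Choi state, which controls only the average error. Lumbreras et al.~\cite{LHH+26} prove regret bounds for processes with a hidden quantum memory under an observability assumption. We know of no published polynomial query bound for all of $\Proc$ in strategy norm, and no published lower bound superlinear in $k$ at fixed dimensions.

\paragraph{Ideas used here.}
Log-determinant design is due to Kiefer and Wolfowitz~\cite{KW60}, and was used to explore Markov decision processes in~\cite{LYCF24}. Charging the error of a decision to the Hellinger loss of an online predictor follows Foster et al.~\cite{FKQR21}. Our cut is a relative of the shrinking step in Liberty's matrix sketch~\cite{Lib13}, and Lemma~\ref{lem:gauss} is a Hellinger form of a known property of design measurements~\cite{AE07}. The main lower bound purifies the secrets as in Zhandry's compressed oracle~\cite{Zha19}. The instance for Theorem~\ref{thm:intro-rounds} is a reversible form of Moore's combination lock~\cite{Moo56}, analyzed by a hybrid argument~\cite{BBBV97}.

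\subsection{Discussion}
We do not determine the exact dependence on $r,d_1,d_2$, and we make no claim about running time. One regime also remains open in $k$. If $d_1=d_2$, the steps are unitary and our traps cannot be built. The rate $\widetilde\Theta(k^2/\eps^2)$ is then still optimal for run-by-run algorithms (Proposition~\ref{prop:assouad}), but entangling different runs might improve it.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|_1$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\mathrm{op}}$ for the trace, Frobenius and operator norms. Identity factors are omitted, and $A$ is regarded as a subspace of $B$. For $\sigma',\sigma\succeq0$, put
\[
[\sigma':\sigma]=\sup_{a>0}\tr\bigl(\sigma'(\sigma+aI)^{-1}\bigr).
\]
This is finite exactly when the support of $\sigma'$ lies in that of $\sigma$. It then equals $\tr(\sigma'\sigma^{-1})$, and $\sigma'\preceq[\sigma':\sigma]\,\sigma$. It is convex in $\sigma$ and jointly lower semicontinuous, being a supremum of functions that are convex in $\sigma$ and continuous.

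For distributions $p,p'$, let $H^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. The relative entropy satisfies $\mathrm{KL}(p\|p')\geq H^2(p,p')$.

\subsection{Processes, strategies and query access}
\paragraph{Error metrics.}
The memory of $V=(V_1,\ldots,V_k)\in\Proc$ starts in $\ket0$ and is discarded at the end. An unknown pure initial state can be absorbed into $V_1$, and a mixed one can be purified at the cost of replacing $r$ by $r^2$.

A \emph{strategy} $S$ is a sequence of isometries $S_t:R_{t-1}\to A\otimes R_t'$ on finite-dimensional registers, where $R_0=\mathbb C$ and $R_t=B\otimes R_t'$. It produces the vectors
\[
\psi_0=\ket0,\qquad \psi_t=V_tS_t\psi_{t-1}\in M\otimes R_t,
\]
and the output state $\mathrm{out}_S(V)=\tr_M\proj{\psi_k}$. The strategy norm distance is
\[
\dist(V,W)=\sup_S\|\mathrm{out}_S(V)-\mathrm{out}_S(W)\|_1.
\]
We use the same definitions for \emph{contractive processes}, which have any finite-dimensional memory, a unit initial vector, and contractions as steps. On these, $\dist$ obeys the triangle inequality and is at most $2$. The Choi trace norm distance uses only the strategy that feeds half of a fresh maximally entangled state into each step.

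\paragraph{Algorithms.}
An $n$-run algorithm has $n$ copies of the process, each with its own memory. It executes their $nk$ steps in any fixed order that respects the order within each run, and applies arbitrary quantum operations to its own registers in between. In lower bounds we purify these operations.

The algorithm has $J$ \emph{rounds of parallel queries} if its runs form $J$ groups that are executed one after another, and each step is applied to all runs of a group at once. Operations between steps and between groups remain arbitrary.

\section{Query upper bound}
\subsection{From one informative run to tomography}
An \emph{experiment} is a procedure that uses one run and has finitely many outcomes. The next lemma is the core of the upper bound. It gives one experiment under which any hypothesis with ordinary statistics is close to one fixed model in strategy norm.

\begin{lemma}[One informative run]\label{lem:key}
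Let $\{V^x\}_{x\in X}\subseteq\Proc$ be finite, let $\mu$ be a distribution on $X$ with full support, and let $\delta>0$. There are a contractive process $W$ and an experiment such that, for every $x\in X$,
\begin{equation}\label{eq:key}
\dist(V^x,W)^2\leq C_0\,kr^2d_1\,H^2(p_x,\bar p)+\delta .
\end{equation}
Here $p_x$ is the outcome distribution under $V^x$, $\bar p=\sum_x\mu_xp_x$, and $C_0=2\cdot10^5$. The experiment holds a register of dimension at most $2rd_1d_2$.
\end{lemma}

We prove it in Section~\ref{sec:key}, after deriving the upper bounds.

\begin{theorem}\label{thm:finite}
For every finite class $\{V^x\}_{x\in X}\subseteq\Proc$, a run-by-run algorithm with $O(kr^2d_1\log|X|/\eps^2)$ runs of an unknown member $V^x$ outputs $\hat x$ such that $\dist(V^{\hat x},V^x)\leq\eps$ with probability at least $9/10$.
\end{theorem}
\begin{proof}
Let $\mu^{(1)}$ be uniform and $\delta=\eps^2/80$. For $i=1,\ldots,n$, apply Lemma~\ref{lem:key} to $\mu^{(i)}$, restricted to its support. Call the resulting model $W^{(i)}$ and the distributions $p^{(i)}_{x'},\bar p^{(i)}$. Perform the experiment, observe $y$, and set
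\[
\mu^{(i+1)}_{x'}=\mu^{(i)}_{x'}\,p^{(i)}_{x'}(y)/\bar p^{(i)}(y).
\]
(If $\bar p^{(i)}(y)=0$, halt with any output. This never happens for a member of the class.)

The weight of the true $x$ stays positive. Given the past, the expected increase of $\ln\mu_x^{(i)}$ is $\mathrm{KL}(p_x^{(i)}\|\bar p^{(i)})$. The total increase is at most $\ln|X|$, so
\begin{equation}\label{eq:bayes}
\sum_{i=1}^n\E\,H^2(p_x^{(i)},\bar p^{(i)})\leq\ln|X|.
\end{equation}
Choose $i\in[n]$ uniformly. For $n\geq80C_0kr^2d_1\ln|X|/\eps^2$, \eqref{eq:key} and \eqref{eq:bayes} give $\E\dist(V^x,W^{(i)})^2\leq\eps^2/40$. By Markov's inequality, $\dist(V^x,W^{(i)})\leq\eps/2$ with probability at least $9/10$. Output a member of the class nearest to $W^{(i)}$.
\end{proof}

\begin{theorem}\label{thm:upper}
A run-by-run algorithm learns every $V\in\Proc$ to strategy norm error $\eps$, with probability at least $2/3$, using $O(k^2r^4d_1^2d_2\log(krd_2/\eps)/\eps^2)$ runs.
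\end{theorem}
\begin{proof}
Let $n\geq1/\eps$ and $\eta=1/(10nk)$. The isometries $M\otimes A\to M\otimes B$ have an $\eta$-net in operator norm of size at most $(3/\eta)^{2r^2d_1d_2}$. Let $X$ consist of all processes with steps in this net, so that $\ln|X|\leq2kr^2d_1d_2\ln(30nk)$.

Rounding each step of $V$ gives $V^x$ with $\dist(V,V^x)\leq2k\eta\leq\eps/2$. It changes the output distribution of any $n$-run algorithm by at most $nk\eta=1/10$ in total variation. Apply Theorem~\ref{thm:finite} with error $\eps/2$. This needs $n\geq320C_0kr^2d_1\ln|X|/\eps^2$, which holds for some $n$ of the stated order.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}
\paragraph{The superposed process.}
Define
\[
\bM=\mathbb C^X\otimes M,\qquad
\bV_t=\sum_x\proj x\otimes V_t^x,\qquad
\ket\mu=\sum_x\sqrt{\mu_x}\ket x\ket0 .
\]
The maps $g_x=\mu_x^{-1/2}\bra x\otimes I_M:\bM\to M$ satisfy
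\begin{equation}\label{eq:g}
g_x\ket\mu=\ket0,\qquad g_x\bV_t=V_t^xg_x,\qquad \sum_x\mu_xg_x^\dagger g_x=I.
\end{equation}

\paragraph{The cut.}
Put $\lambda_0=\delta/(288k^2rd_1)$. For $\omega\succeq0$ on $\bM$, let $\lambda=\lambda(\omega)>0$ solve
\begin{equation}\label{eq:level}
\tr\min(\omega,\lambda)+\lambda_0=2r\lambda,
\end{equation}
where the minimum is applied to each eigenvalue. The left side divided by $\lambda$ is jointly continuous, and decreases strictly from $\infty$ to $0$ as $\lambda$ grows. So the solution is unique and continuous in $\omega$. Define
\[
F_\lambda(a)=\sqrt{1-\lambda/\max(a,\lambda)},\qquad K(\omega)=F_{\lambda(\omega)}(\omega).
\]
Then $K=K(\omega)$ is continuous in $\omega$, commutes with $\omega$, and satisfies
\begin{equation}\label{eq:cut}
0\preceq K\preceq I,\qquad \operatorname{rank}K\leq2r,\qquad
(I-K)\omega(I-K)\preceq(I-K^2)\omega=\min(\omega,\lambda).
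\end{equation}
The rank bound holds because each eigenvalue above $\lambda$ contributes $\lambda$ to \eqref{eq:level}.

\paragraph{Covering flows.}
Let $K_1,\ldots,K_k$ be any contractions on $\bM$ of rank at most $2r$. Let $W$ be the contractive process with initial vector $\ket\mu$ and steps $W_t=K_t\bV_t$. A \emph{flow} for $W$ is a tuple of operators $\sigma_1,\ldots,\sigma_k\succeq0$ on $\bM\otimes A$ such that
\[
\tr_A\sigma_t=\rho_{t-1},\qquad\text{where }\rho_0=\proj\mu,\quad\rho_t=\tr_B(W_t\sigma_tW_t^\dagger).
\]
If a strategy $S$ produces the vectors $\phi_t$ on $W$, then the marginals $\sigma_t^S$ of $S_t\phi_{t-1}$ on $\bM\otimes A$ form a flow. We write $\rho_t^S$ for its memory states. Call a flow \emph{covering} if, for every strategy $S$,
\begin{equation}\label{eq:cover}
\sum_{t=1}^k[\sigma_t^S:\sigma_t]+kd_1[\rho_k^S:\rho_k]\leq4krd_1 .
\end{equation}

A covering flow exists. The flows form a nonempty compact convex set. Let $E_t$ be the span of the supports of $\sigma_t$ over all flows, and let $E$ be the corresponding span for $\rho_k$. The support of $\sigma_t$ lies in $\operatorname{im}K_{t-1}\otimes A$, or in $\ket\mu\otimes A$ if $t=1$. Hence $\dim E_t\leq2rd_1$, and likewise $\dim E\leq2r$. An average of finitely many flows has full rank on all these spaces, so
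\[
\sum_t\ln\det(\sigma_t|_{E_t})+kd_1\ln\det(\rho_k|_E)
\]
attains a finite maximum. At a maximizer, the derivative in the direction of $\sigma^S$ is nonpositive. This says that the left side of \eqref{eq:cover} is at most $\sum_t\dim E_t+kd_1\dim E\leq4krd_1$.

\paragraph{The fixed point.}
Let $\mathcal D$ be the compact convex set of $k$-tuples of positive semidefinite operators on $\bM\otimes A$ of trace at most one. For $\sigma\in\mathcal D$, put
\begin{equation}\label{eq:fixed}
\omega_t=\tr_B(\bV_t\sigma_t\bV_t^\dagger),\qquad\lambda_t=\lambda(\omega_t),\qquad K_t=K(\omega_t),
\end{equation}
and let $\mathcal F(\sigma)\subseteq\mathcal D$ be the set of covering flows for these $K_t$. We have just shown that it is nonempty. It is convex because $[\sigma':\sigma]$ is convex in $\sigma$.

The graph of $\mathcal F$ is closed. Indeed, the $K_t$ are continuous in $\sigma$, the flow equations pass to limits, and for each fixed $S$ the flow $\sigma^S$ is continuous in the $K_t$. So \eqref{eq:cover} passes to limits by lower semicontinuity.

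Kakutani's theorem~\cite{Kak41} states that a correspondence from a nonempty compact convex subset of Euclidean space to itself, with nonempty convex values and closed graph, has a fixed point. Fix $\sigma\in\mathcal F(\sigma)$. From now on $\omega_t,\lambda_t,K_t$ are given by \eqref{eq:fixed}, and $W_t=K_t\bV_t$. Thus $\sigma$ is a covering flow for $W$, and $\rho_t=K_t\omega_tK_t$.

\paragraph{The experiment.}
We define the experimenter's operations through their action on the superposed process $\bV$, started in $\chi_0=\ket\mu$. Suppose the branch that has not stopped after step $t-1$ is an unnormalized purification $\chi_{t-1}\in\bM\otimes C_{t-1}$ of $\rho_{t-1}$, with $\dim C_{t-1}=\operatorname{rank}\rho_{t-1}$. At step $t$ she does the following.
\begin{enumerate}
\item She applies an isometry $C_{t-1}\to A\otimes C_t'$ that turns $\chi_{t-1}$ into a purification of $\sigma_t$, with $\dim C'_t\leq2rd_1$. It exists because both vectors purify $\rho_{t-1}$.
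\item She sends $A$ through the process. The result is a purification $\xi_t$ of $\omega_t$. Let $\widetilde\omega_t$ be its marginal on $B\otimes C_t'$, and let $\widetilde K_t=F_{\lambda_t}(\widetilde\omega_t)$.
\item She measures $B\otimes C_t'$ with Kraus operators $\widetilde K_t$ (continue) and $(I-\widetilde K_t^2)^{1/2}$ (stop).
\end{enumerate}
By the Schmidt decomposition, a function of $\widetilde\omega_t$ acts on $\xi_t$ as the same function of $\omega_t$ does. Hence $\chi_t=\widetilde K_t\xi_t=K_t\xi_t$ purifies $\rho_t$, with $C_t=\operatorname{im}\widetilde K_t$, and the induction continues. A run that passes step $k$ is said to stop at time $k+1$. On stopping, she applies the measurement of Lemma~\ref{lem:gauss} to her register and reports the time and the result. Any remaining steps receive dummy inputs.

Now apply the same operations to $V^x$. By \eqref{eq:g}, each branch vector is $g_x$ applied to the corresponding vector for $\bV$. Let $\tau_t^x$ be her unnormalized state on stopping at time $t$, and let $\bar\tau_t=\sum_x\mu_x\tau_t^x$. For $t\leq k$, \eqref{eq:g} and \eqref{eq:cut} give
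\begin{equation}\label{eq:tau}
\operatorname{rank}\tau_t^x\leq r,\qquad
\bar\tau_t=\min(\widetilde\omega_t,\lambda_t),\qquad
q_t:=\tr\tau_t^x=\tr\bigl(g_x\min(\omega_t,\lambda_t)g_x^\dagger\bigr).
\end{equation}
The rank bound holds because $M$ purifies $\tau_t^x$. Fix $x$ and write $H^2=H^2(p_x,\bar p)=\sum_{t=1}^{k+1}h_t^2$, where $h_t^2$ collects the outcomes with stopping time $t$.

\paragraph{Stopping is informative.}
Fix $t\leq k$. Put $\bar q=\tr\bar\tau_t=2r\lambda_t-\lambda_0$, and define $\gamma\geq0$ by $\gamma^2=(q_t-\bar q)^2+\|\tau_t^x-\bar\tau_t\|_{\mathrm F}^2$. Let $P$ be the support projector of $\tau_t^x$. By \eqref{eq:tau},
\[
\sqrt r\,\gamma\geq\tr P(\tau_t^x-\bar\tau_t)\geq q_t-r\lambda_t=q_t-\frac{\bar q+\lambda_0}2,
\qquad \gamma\geq\bar q-q_t .
\]
Four times the first inequality plus three times the second gives $q_t+\bar q\leq7\sqrt r\,\gamma+2\lambda_0$. Lemma~\ref{lem:gauss} gives $\gamma^2\leq8h_t^2(q_t+\bar q)$. If $q_t+\bar q\geq4\lambda_0$, these two bounds imply $q_t+\bar q\leq1568\,rh_t^2$. Summing over $t$ in either case,
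\begin{equation}\label{eq:stop}
\sum_{t=1}^kq_t\leq1568\,rH^2+4k\lambda_0 .
\end{equation}

\paragraph{Bounding the error of every strategy.}
Fix a strategy $S$. Let $\psi_t$ and $\phi_t$ be its vectors on $V^x$ and $W$. By \eqref{eq:g},
\[
\psi_t-g_x\phi_t=V_t^xS_t(\psi_{t-1}-g_x\phi_{t-1})+\Delta_tS_t\phi_{t-1},
\qquad \Delta_t=g_x(I-K_t)\bV_t,
\]
and $\psi_0=g_x\phi_0$. By \eqref{eq:cut} and \eqref{eq:tau},
\[
\|\Delta_tS_t\phi_{t-1}\|^2=\tr(\Delta_t\sigma_t^S\Delta_t^\dagger)
\leq[\sigma_t^S:\sigma_t]\tr\bigl(g_x(I-K_t)\omega_t(I-K_t)g_x^\dagger\bigr)
\leq[\sigma_t^S:\sigma_t]\,q_t .
\]
Let $\zeta=\|\psi_k-g_x\phi_k\|$. Since $V_t^xS_t$ is an isometry, Cauchy--Schwarz and \eqref{eq:cover} give
\begin{equation}\label{eq:zeta}
\zeta^2\leq\Bigl(\sum_t\sqrt{[\sigma_t^S:\sigma_t]\,q_t}\Bigr)^2\leq4krd_1\sum_tq_t .
\end{equation}

It remains to remove $g_x$. By \eqref{eq:cover}, $[\rho_k^S:\rho_k]\leq4r$, so $\rho_k^S$ is supported within $\rho_k$. Take a Schmidt decomposition $\chi_k=\sum_i\sqrt{a_i}\,e_i\otimes f_i$ and write $\phi_k=\sum_ie_i\otimes f_i'$. The map $G:f_i\mapsto f_i'/\sqrt{a_i}$ satisfies $\phi_k=G\chi_k$ and $\|G\|_{\mathrm F}^2=[\rho_k^S:\rho_k]$. Therefore
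\[
\bigl\|\tr_M(g_x\proj{\phi_k}g_x^\dagger)-\mathrm{out}_S(W)\bigr\|_1
=\|G(\tau_{k+1}^x-\bar\tau_{k+1})G^\dagger\|_1
\leq4r\|\tau_{k+1}^x-\bar\tau_{k+1}\|_{\mathrm F}\leq16rH,
\]
where the last step uses Lemma~\ref{lem:gauss} and the fact that both traces are at most one. It follows that
\[
\|\mathrm{out}_S(V^x)-\mathrm{out}_S(W)\|_1\leq\min\{2,\ \zeta(2+\zeta)+16rH\}\leq3\zeta+16rH .
\]
By \eqref{eq:stop} and \eqref{eq:zeta}, the square of the right side is at most
\[
18\zeta^2+512r^2H^2\leq72krd_1(1568\,rH^2+4k\lambda_0)+512r^2H^2\leq C_0kr^2d_1H^2+\delta .
\]
Taking the supremum over $S$ proves the lemma.\qed

\subsection{Technical lemma}
\begin{lemma}\label{lem:gauss}
Every finite-dimensional space has a finite POVM $\{P_z\}$ such that, for all $\tau,\tau'\succeq0$,
\[
(\tr\tau-\tr\tau')^2+\|\tau-\tau'\|_{\mathrm F}^2\leq8h^2\tr(\tau+\tau'),
\qquad h^2=\sum_z\Bigl(\sqrt{\tr P_z\tau}-\sqrt{\tr P_z\tau'}\Bigr)^2 .
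\]
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, some finitely supported random vector $z$ has the same moments up to order six as a standard complex Gaussian vector. Let $P_z=\Pr[z]\,zz^\dagger$. Put $D=\tau-\tau'$, $\Sigma=\tau+\tau'$, $p=z^\dagger\tau z$ and $p'=z^\dagger\tau'z$. Wick's formula gives $\gamma^2:=\E(p-p')^2=(\tr D)^2+\tr D^2$ and
\[
\E(p-p')^2(p+p')=\gamma^2\tr\Sigma+2\tr D\,\tr(D\Sigma)+2\tr(D^2\Sigma)\leq4\gamma^2\tr\Sigma .
\]
Apply Cauchy--Schwarz to $(p-p')^2=|\sqrt p-\sqrt{p'}|\cdot|p-p'|(\sqrt p+\sqrt{p'})$. This yields $\gamma^4\leq h^2\cdot2\,\E(p-p')^2(p+p')\leq8h^2\gamma^2\tr\Sigma$.
\end{proof}

\section{Hardness of key recovery}\label{sec:hard}
\subsection{Construction}
Let $r\geq2$ and $d_2>d_1$. We use a subspace of the memory consisting of a \emph{flag} qubit and a \emph{buffer} of $\ell$ qubits, all starting in $\ket0$. On the remaining memory levels, which are never reached, each step returns its input unchanged. A \emph{symbol} is a pair $y=(b,a)\in Y=\{0,1\}^\ell\times[d_1]$ of a buffer value and an input value. A \emph{key} $p\in Y$ makes each symbol either safe or fatal. There are two versions.
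\begin{itemize}
\item \emph{Many spare levels} ($d_2\geq2d_1$). Take $\ell=\lfloor\log_2r\rfloor-1$. The only safe symbol is $p$. Let $\ket{\bar a}$, $a\in[d_1]$, be orthonormal vectors of $B$ orthogonal to $A$.
\item \emph{One spare level} ($d_2>d_1$). Take $\ell=0$. The only fatal symbol is $p$. Let all $\ket{\bar a}$ be the same unit vector of $B$ orthogonal to $A$.
\end{itemize}
Each symbol is safe for the same fraction $s$ of the keys. In the first version $s=1/|Y|$, so $s<4/(rd_1)$ and $s\leq1/2$. In the second, $s=1-1/d_1$.

There are three kinds of steps.
\begin{itemize}
\item A \emph{pump} rotates the flag by an angle $\theta$, taking $\ket0$ to $\cos\theta\ket0+\sin\theta\ket1$, and returns its input.
\item The $i$-th \emph{loading step} swaps buffer qubit $i$ with the qubit $\operatorname{span}\{\ket1,\ket2\}\subseteq A$, and does nothing on other inputs.
\item A \emph{trap} with key $p$ and phase $\varphi$ maps
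\[
\ket1\ket b\ket a\mapsto e^{\mathrm i\varphi}\ket0\ket b\ket{\bar a}\qquad\text{if $(b,a)$ is fatal},
\]
and fixes all other basis vectors of the flag, buffer and input. It is an isometry in both versions.
\end{itemize}
A \emph{block} is one pump followed by $L$ traps, each preceded by the $\ell$ loading steps. It has $T=1+L(\ell+1)$ steps. The process consists of $m=\lfloor k/T\rfloor\geq1$ blocks, followed by steps that do nothing. Every trap has its own key, and its own phase in $\frac{2\pi}N\mathbb Z_N$.

\begin{problem}[Key recovery with a phase mask]\label{prob:keys}
All keys and phases are drawn uniformly and independently. Given runs of the resulting process, output the $L$ keys of the last block.
\end{problem}

\subsection{The hardness bound}
\begin{theorem}[Hardness of key recovery]\label{thm:keys}
Let $\kappa=1+(1-s)/10$. An algorithm with $n<N$ runs solves Problem~\ref{prob:keys} with probability at most
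\[
(nm+1)^2\,\kappa^{-L}\exp(3ns\theta^2).
\]
\end{theorem}
\begin{proof}
\emph{Purification and truncation.}
Store each key in a register that starts in $\ket u=|Y|^{-1/2}\sum_p\ket p$, and each phase in a register that starts in the uniform superposition. The steps are controlled by these registers. We view a phase register in the Fourier basis and call it a \emph{counter}. It starts at $0$, and multiplication by $e^{\mathrm i\varphi}$ adds one to it. Each trap is executed $n<N$ times, so no counter wraps around.

In the \emph{truncated} computation, whenever a run completes a block, its flag is projected onto $\ket0$ without renormalizing. There are $nm$ such projections. By telescoping, the distance between the true and truncated final vectors is at most the sum of the norms of the $nm$ vectors discarded in the truncated computation. We now work with that computation.

\emph{The weight.}
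Fix one block. A run is at \emph{position} $j\in\{0,\ldots,L\}$ if it has executed the pump and exactly $j$ traps of this block, and has not yet been projected. It is \emph{excited} if it has a position and its flag is $1$. A \emph{configuration} lists the flags of the runs that have a position, and the counters $c_1,\ldots,c_L$ of the block. Let $\nu$ be its number of excited runs, and define its \emph{frontier} by
\[
f=\max\bigl(\{0\}\cup\{\text{positions of excited runs}\}\cup\{j-1:c_j>0\}\bigr).
\]
Let $Q=\frac54I-\frac14\proj u$, let $Q_j$ be $Q$ acting on key $j$ of the block, and let $w=1+3s$. Define
\[
\Lambda=\bigoplus_{\text{configurations}}\kappa^fw^\nu\bigotimes_{j>f}Q_j,
\qquad \Phi=\bra\Psi\Lambda\ket\Psi,
\]
where $\Psi$ is the current vector. Initially $\Phi=1$. We show that only the pump of this block can increase $\Phi$.

The operations of the algorithm, the loading steps, and all steps and projections outside this block are contractions on registers where $\Lambda$ acts trivially. The projection at the end of this block commutes with $\Lambda$, and leaves the run unexcited. None of these increases $\Phi$.

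Consider trap $j$, executed by a run at position $j-1$. The old configuration can be recovered from the new one together with the information whether the output lies in $A$. These data commute with $\Lambda$, so the components with different old configurations contribute separately to $\Phi$. There are three cases.
\begin{itemize}
\item The run is not excited. Then nothing changes.
\item The run is excited and $f\geq j$. Then the frontier is unchanged, $\nu$ does not grow, and $\Lambda$ acts trivially on key $j$. So the contribution does not grow.
\item The run is excited and $f=j-1$. Let $v$ be this component multiplied by $\bigotimes_{i>j}Q_i^{1/2}$. Split it as $v=v_1+v_0$, according to whether the symbol is safe or fatal for key $j$. On $v_1$ the frontier becomes $j$. On $v_0$ the excitation is lost and $c_j$ becomes positive, so the frontier stays $j-1$. Let $v_0'$ be the image of $v_0$. Up to the common factor $\kappa^{j-1}w^\nu$, the contribution changes from $\bra vQ_j\ket v$ to
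\[
\kappa\|v_1\|^2+w^{-1}\bra{v_0'}Q_j\ket{v_0'} .
\]
By Lemma~\ref{lem:trap}, this is no larger.
\end{itemize}

When a run executes the pump, its flag is $\ket0$ by truncation, and position $0$ does not affect the frontier. So $\Phi$ is multiplied by $\cos^2\theta+w\sin^2\theta\leq1+3s\theta^2$. The pump is executed $n$ times. Therefore, at all times and for every block,
\[
\Phi\leq\Gamma:=\exp(3ns\theta^2).
\]

\emph{Conclusion.}
A discarded vector has an excited run at position $L$, and hence frontier $L$. Its squared norm is at most $\kappa^{-L}\Gamma$.

Next, $Q^{-1}=\frac45(I+\frac14\proj u)$ and $|Y|\geq2$. So for every key value $p$,
\[
\proj p\preceq\bra pQ^{-1}\ket p\,Q\preceq\tfrac9{10}Q\preceq\kappa^{-1}Q .
\]
Let $\Pi$ project onto the event that the output equals the keys of the last block. Applying the last bound to the $L-f$ keys beyond the frontier gives $\Pi\preceq\kappa^{-L}\Lambda$ for that block. Thus the truncated final vector has success amplitude at most $\sqrt{\kappa^{-L}\Gamma}$. Adding the $nm$ discarded vectors, the true success amplitude is at most $(nm+1)\sqrt{\kappa^{-L}\Gamma}$.
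\end{proof}

\subsection{Technical lemma}
\begin{lemma}\label{lem:trap}
In the third case above, $\kappa\|v_1\|^2+w^{-1}\bra{v_0'}Q_j\ket{v_0'}\leq\bra vQ_j\ket v$.
\end{lemma}
\begin{proof}
Write $Q=Q_j$, and let $\bra u$ act on key $j$. Each symbol is safe for a fraction $s$ of the keys, so Cauchy--Schwarz gives $\|\bra uv_1\|\leq\sqrt s\,\|v_1\|$ and $\|\bra uv_0\|\leq\sqrt{1-s}\,\|v_0\|$. Since $v_0\perp v_1$,
\begin{align*}
\bra vQ\ket v
&\geq\bra{v_0}Q\ket{v_0}+\Bigl(1+\frac{1-s}4\Bigr)\|v_1\|^2-\frac12\sqrt{s(1-s)}\,\|v_0\|\|v_1\|\\
&\geq\Bigl(1-\frac s2\Bigr)\bra{v_0}Q\ket{v_0}+\Bigl(1+\frac{1-s}8\Bigr)\|v_1\|^2 .
\end{align*}
The second line bounds the cross term by $\frac s2\|v_0\|^2+\frac{1-s}8\|v_1\|^2$ and uses $Q\succeq I$. The coefficient of $\|v_1\|^2$ is at least $\kappa$.

With many spare levels, $v_0'$ is obtained from $v_0$ by an isometry that does not involve the key. So $\bra{v_0'}Q\ket{v_0'}=\bra{v_0}Q\ket{v_0}$, and the claim follows from $w(1-s/2)\geq1$. With one spare level, $\bra{v_0'}Q\ket{v_0'}\leq\frac54\|v_0\|^2\leq\frac54\bra{v_0}Q\ket{v_0}$. Here $s\geq1/2$, so $w(1-s/2)\geq5/4$, and the claim follows again.
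\end{proof}

\section{Query lower bounds}
\subsection{The quadratic lower bound}
We first check that tomography reveals the keys, whatever the phases are.

\begin{lemma}[Separation uniformly over the mask]\label{lem:sep}
Let $\Theta=m\theta\in[0,\pi/2]$. If two processes $V,V'$ from Section~\ref{sec:hard} have different keys at some trap of the last block, then $\dist(V,V')\geq2\sin\Theta$.
\end{lemma}
\begin{proof}
The loading steps let a strategy present any chosen symbol to any trap. At all earlier traps, present symbols that are safe for $V$. At the trap in question, present a symbol $(b,a)$ that is fatal for $V$ and safe for $V'$. Such a symbol exists in both versions.

Under $V$, the flag reaches this trap in the state $\cos\Theta\ket0+\sin\Theta\ket1$, unentangled with everything else. The output of the trap is then the pure state $\cos\Theta\ket a+e^{\mathrm i\varphi}\sin\Theta\ket{\bar a}$. Under $V'$ the output is $\ket a$. These states are at trace norm distance $2\sin\Theta$.
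\end{proof}

\begin{theorem}\label{thm:lower}
Let $r\geq2$, $\eps\leq1/4$ and $Z=krd_1/\eps$. There is a universal constant $C$ such that every $n$-run algorithm for strategy norm tomography of $\Proc$ to error $\eps$ satisfies
\begin{align*}
n&=\Omega\!\left(\frac{k^2rd_1}{\eps^2\log Z\log^2r}\right)&&\text{if }d_2\geq2d_1\text{ and }k\geq C\log r\log Z,\\
n&=\Omega\!\left(\frac{k^2}{d_1^2\eps^2\log Z}\right)&&\text{if }d_2>d_1\text{ and }k\geq Cd_1\log Z .
\end{align*}
\end{theorem}
\begin{proof}
We may assume $n\leq Z^2$, since otherwise both bounds hold. Use the corresponding version of the construction, with $N=\lfloor Z^2\rfloor+1$ and with the least $L$ such that $\kappa^L\geq Z^7$. Then
\[
T=O\!\left(\frac{(\ell+1)\log Z}{1-s}\right).
\]
The assumption on $k$ ensures $k\geq T$, so $m\geq k/(2T)$. Choose $\theta=\Theta/m$ with $\Theta=\arcsin(2\eps)\leq\pi\eps$.

Given an estimate, pick any member of the family within distance $\eps$ of it. If tomography succeeded, this member is within $2\eps$ of the true process. Since $2\sin\Theta=4\eps$, Lemma~\ref{lem:sep} shows that it has the correct keys in the last block. Now $m\leq k\leq Z/16$, so $nm+1\leq Z^3/2$, and Theorem~\ref{thm:keys} gives
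\[
\frac23\leq\frac1{4Z}\exp(3ns\theta^2).
\]
Therefore
\[
n\geq\frac{\ln Z}{3s\theta^2}\geq\frac{k^2\ln Z}{12\pi^2sT^2\eps^2}
=\Omega\!\left(\frac{(1-s)^2k^2}{s(\ell+1)^2\eps^2\log Z}\right).
\]
Substituting the values of $s$ and $\ell$ gives the two bounds.
\end{proof}

\subsection{The cost of parallel queries}
\begin{theorem}\label{thm:rounds}
Let $L=\lfloor(\min\{k,r\}-1)/J\rfloor$. An algorithm with $n$ runs in $J$ rounds of parallel queries that learns $\Proc$ to strategy norm error $\eps<1$ has $n\geq d_1^L/(144J)$.
\end{theorem}
\begin{proof}
Choose $p_1,\ldots,p_{JL}\in[d_1]$ and a bit $\beta$ uniformly. Step $t\leq JL$ returns its input, and exchanges the memory levels $0$ and $t$ unless that input is $\ket{p_t}$. Step $JL+1$ shifts its input cyclically by $\beta$ if the memory is at level $0$. Later steps do nothing. For fixed $p$, the two values of $\beta$ give processes at distance $2$. So a successful estimate, together with $p$, determines $\beta$.

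Consider the hybrid computation in which, during round $j$, all steps after $jL$ do nothing. It does not depend on $\beta$. For $(j-1)L<t\leq jL$, its state before step $t$ of round $j$ does not depend on $p_t$. A run is at level $0$ after step $t$ only if it was there before and its input was $p_t$. Averaged over $p$, each run of round $j$ is therefore at level $0$ after step $jL$ with probability at most $d_1^{-L}$.

On the levels $1,\ldots,jL$, the later steps of the true process also do nothing. Suppose round $j$ has $n_j$ runs and all earlier rounds are hybrid. Then making round $j$ true changes the vector by at most $2\sqrt{n_jd_1^{-L}}$ on average. Summing over $j$, the true and hybrid final vectors are at average distance at most $2\sqrt{Jnd_1^{-L}}$. This must be at least $\frac23-\frac12$, which gives the claim.
\end{proof}

\appendix
\section{Memoryless and average-case bounds}\label{app:linear}
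This appendix proves the linear entries of Table~\ref{tab:main} and the lower bound for run-by-run algorithms.

\begin{proposition}
\textup{(a)} If $r=1$ and $d_1<d_2<2d_1$, then $O(kd_1^{5/2}/\eps^2)$ runs suffice for strategy norm error $\eps$. \textup{(b)} For every $r$, $\widetilde O(kr^3d_1d_2/\eps^2)$ runs suffice for Choi trace norm error $\eps$.
\end{proposition}
\begin{proof}
(a) We use \cite[Lemma~3.1]{CO26}. For $2\leq d_1<d_2<2d_1$ and $n\geq16d_1^2$, it uses $n$ parallel queries to an isometry $V:A\to B$ and returns an isometry $\widehat V$ with
\[
\E\|\Delta_{\mathrm{in}}\|_{\mathrm F}^2=O(d_1^5/n^2),\qquad
\E\|\Delta_{\mathrm{out}}\|_{\mathrm F}^2\leq2(d_2-d_1)d_1^2/n .
\]
Here $z=\tr(V^\dagger\widehat V)/d_1$, $\Delta_{\mathrm{in}}=V^\dagger\widehat V-zI$ and $\Delta_{\mathrm{out}}=(I-VV^\dagger)\widehat V$, so that $d_1(1-|z|^2)=\|\Delta_{\mathrm{in}}\|_{\mathrm F}^2+\|\Delta_{\mathrm{out}}\|_{\mathrm F}^2$.

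Without memory, $n$ runs provide $n$ parallel queries to each $V_t$. Global phases do not affect the estimated process, so we may take each $z\geq0$. Then $\eta_t=\|V_t^\dagger\widehat V_t-I\|_{\mathrm{op}}\leq1-z+\|\Delta_{\mathrm{in}}\|_{\mathrm F}$ has expectation $O(d_1^{5/2}/n)$. Under any strategy, step $t$ changes the inner product of the true and estimated vectors by at most $\eta_t$. Hence $\dist(V,\widehat V)^2\leq8\sum_t\eta_t$, and Markov's inequality finishes the proof.

(b) Follow the proof of Theorem~\ref{thm:finite}, but in every run prepare the Choi state and measure it as in Lemma~\ref{lem:gauss}. By that lemma and \eqref{eq:bayes}, the weighted mean Choi state at a random time has expected squared Frobenius error at most $16\ln|X|/n$. Output the hypothesis nearest to it in Frobenius norm. The difference of two Choi states has rank at most $2r$, so $O(r\log|X|/\eps^2)$ runs suffice. Now use the net from Theorem~\ref{thm:upper}.
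\end{proof}

\begin{proposition}\label{prop:assouad}
Let $r\geq1$. \textup{(a)} If $d_2>d_1$ and $\eps^2\leq1/(5d_1)$, then Choi trace norm error $\eps$ requires $\Omega(k/(d_1\eps^2))$ runs. \textup{(b)} If $\eps\leq1/40$, then run-by-run algorithms require $\Omega(k^2/\eps^2)$ runs for strategy norm error $\eps$.
\end{proposition}
\begin{proof}
Both parts use Assouad's argument. Each step ignores the memory and is one of two isometries $V^\pm$, chosen by an independent uniform sign. Both isometries fix every basis vector except $\ket1$. We arrange that sign strings differing in $h\geq k/10$ places give processes more than $2\eps$ apart. Tomography then guesses a random sign correctly with probability at least $\frac23\cdot\frac9{10}=\frac12+\frac1{10}$.

(a) Let $V^\pm\ket1=\cos\theta\ket1\pm\sin\theta\ket\perp$, where $\ket\perp$ is orthogonal to $A$ and $\sin^2\theta=5d_1\eps^2/k$. The Choi states are pure, with inner product $(1-10\eps^2/k)^h\leq e^{-\eps^2}$. Their distance is at least $2\sqrt{1-e^{-2\eps^2}}>2\eps$. Since $\|(V^+)^\dagger V^--I\|_{\mathrm{op}}=2\sin^2\theta$, flipping one sign leaves the inner product of the algorithm's final vectors within $2n\sin^2\theta$ of one. That sign is therefore guessed with probability at most $\frac12+\sqrt n\sin\theta$. Hence $n\sin^2\theta\geq1/100$.

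(b) Let $V^\pm\ket1=e^{\pm\mathrm i\theta}\ket1$ with $\theta=20\eps/k$. On the $h$ differing steps, feed an equal superposition of two strings over $\{1,2\}$: the one that has $1$ exactly where the first process has sign $+$, and its complement. The two outputs are at distance $2\sin(h\theta)>2\eps$. Flipping one sign moves the final vector of a single run by at most $2\theta$. Given any classical history, the two outcome distributions of that run thus have Bhattacharyya coefficient at least $1-2\theta^2$. For whole transcripts the coefficient is at least $1-2n\theta^2$, so the sign is guessed with probability at most $\frac12+\sqrt n\,\theta$. Hence $n\theta^2\geq1/100$.
\end{proof}

\end{document}
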